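# Tight Quasi-Polynomial Capacity Bounds for Policy Optimization with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the problem that motivated bandits with mediator feedback: competing with a given set of policies in an unknown Markov decision process, with no simulator and no assumption on the dynamics. When the dynamics are known, the problem is controlled by the worst-case capacity $\mathfrak C$ of the policies' state–action distributions at a single step. We show that the same quantity controls it when the dynamics are unknown, up to a quasi-polynomial. Every set of $N$ deterministic policies can be learned to accuracy $\varepsilon$ over horizon $H$ from
$$\Gamma^{O(1+\log \mathfrak C/\log\log\Gamma)}\log N$$
episodes, where $\Gamma=16\mathfrak CH/\varepsilon$. The result extends to adversarial losses. In the stochastic regime, $\log N$ can be replaced by the Natarajan dimension up to a logarithmic factor. This gives a necessary and sufficient condition for agnostic online reinforcement learning with quasi-polynomially many episodes. We prove that the order of the exponent is optimal, even at constant accuracy. Finally, we show that randomized policies of polynomial capacity can require $2^{\Omega(H^{1/3})}$ episodes.

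## 1 Introduction

In a bandit problem with mediator feedback, each of $N$ policies is a distribution over outcomes. A learner who plays a policy sees a sampled outcome and its loss, and so learns about every policy that could have produced that outcome. Eldowa et al. (2024) measure this effect by the chi-squared capacity $\mathcal C$ of the policy set. They show that EXP4 (Auer et al., 2002) has regret $O(\sqrt{\mathcal CT\log N}+\log N)$.

The model was introduced for policy optimization in an episodic Markov decision process (MDP) of horizon $H$ (Papini et al., 2019; Metelli et al., 2021). In that application there are two natural choices of outcome.

The first is the whole trajectory. The transition probabilities then cancel from the importance weights and need not be known. However, the capacity can greatly overstate the difficulty. With one state per step, two actions and all possible policies, it equals $2^H-1$, although the problem consists of $H$ separate two-armed bandits.

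The second is the state–action pair at a uniformly random step. Write $\mu^\theta(s,a)$ for the probability that policy $\theta$ visits $(s,a)$ under dynamics $P$. The capacity is then at most $\mathfrak C-1$, where
$$\mathfrak C:=\sup_P\ \max_{h\le H}\ \sum_{(s,a)\text{ at step }h}\ \max_{\theta}\mu^\theta(s,a). \tag{1}$$
In the example, $\mathfrak C=2$. This choice gives regret $O(H\sqrt{\mathfrak CT\log N}+H\log N)$. But its importance weights require the probabilities $\mu^\theta(s,a)$, which cannot be estimated one by one in a large state space.

In this work, we ask whether $\mathfrak C$ still controls the problem when the dynamics are unknown.

### 1.1 Prior Results

The sum in (1) is the effective size of McMahan and Streeter (2009), known in reinforcement learning as coverability (Xie et al., 2023). For deterministic policies, $\mathfrak C$ is the *spanning capacity* introduced by Jia et al. (2023), whose paper is the closest to ours.

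Jia et al. show that, when the learner has a generative model, $\mathfrak C$ determines the sample complexity up to factors of $H$ and $\log N$. For online interaction, they prove two results.

- Polynomial dependence on $\mathfrak C$, $H$ and $1/\varepsilon$ is impossible. Roughly, they construct policy sets of capacity $H^{O(k)}$ that need $\varepsilon^{-k}$ episodes for suitably small $\varepsilon$.
- Polynomial dependence is possible if the policy set also has a *sunflower* structure. Their algorithm for this case is called POPLER.

They leave open the characterization of the policy sets that can be learned online. To our knowledge, the worst-case bounds available without further assumptions scale with the number of policies, the number of states, or $|\mathcal A|^H$, where $\mathcal A$ is the action set (Kearns et al., 1999). Each of these can be exponential in $H$ when $\mathfrak C$ is polynomial.

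### 1.2 Contributions

For $\varepsilon\in(0,1]$, define
$$\Gamma:=\frac{16\,\mathfrak CH}{\varepsilon},\qquad Q:=\Gamma^{\,1+\log\mathfrak C/\log\log\Gamma}.$$

In Section 3, we prove a structural lemma. Suppose that trajectories are cut at frequently visited states. Then only quasi-polynomially many deterministic policies can each produce new pieces with noticeable probability. This holds in every MDP.

In Section 4, we use the lemma to learn every set of deterministic policies from $Q^{O(1)}\log N$ episodes. The algorithm plays only policies from the given set, as the mediator feedback protocol requires. Against adversarial losses, it yields regret $\varepsilon T+Q^{O(1)}\log N$.

In Section 5, we conclude that quasi-polynomial learnability is equivalent to quasi-polynomial capacity and Natarajan dimension. We also prove that the order of the exponent in $Q$ is optimal, including at constant accuracy.

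In Section 6, we show that no quasi-polynomial bound holds for randomized policies.

The table gives the worst-case number of episodes at constant accuracy, when $H$ and $\log N$ are at most polynomial in $\mathfrak C$.

| Dynamics | Policies | Episodes |
|---|---|---|
| known | any | $\mathfrak C^{O(1)}$ (prior work) |
| unknown | deterministic | $\mathfrak C^{\Theta(\log\mathfrak C/\log\log\mathfrak C)}$ (Theorems 4 and 9) |
| unknown | randomized | $\exp(\mathfrak C^{\Omega(1)})$ (Theorem 10) |

These results are statistical. We make no claim of computational efficiency.

### 1.3 Additional Related Works

For bandits with expert advice, Chase et al. (2025) determine the worst-case regret, and Banihashem and Hajiaghayi (2026) obtain near-optimal regret with an optimization oracle under i.i.d. contexts. Neither setting involves unknown dynamics. Sekhari et al. (2021) and Krishnamurthy et al. (2025) study agnostic policy learning under assumptions on the MDP or with stronger forms of access.

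We borrow several ideas. Cutting trajectories at reachable states, and joining the pieces through a Markov chain, comes from POPLER. Our lower bounds build on the sparsely activated combination locks of Jia et al. (2023). The recursion in Section 3 is modelled on that of Littlestone (1988), and its use resembles the extraction of good sets by Malliaris and Shelah (2014). The case distinction that saves the factor $\log\log\Gamma$ is reminiscent of Fredman and Khachiyan (1996). Section 6 draws on the hide-and-seek problem of Shamir (2014), on loop erasure (Lawler, 1980), and on the concentration argument behind the lemma of Chang (2002).

## 2 Preliminaries

All constants hidden in asymptotic notation are universal. Logarithms are natural unless a base is shown.

### 2.1 Problem Setting

The state space is a disjoint union of finite layers $\mathcal S_1,\dots,\mathcal S_H$, and the action set $\mathcal A$ is finite. We add a root $s_0$, with one dummy action and no loss, and a terminal state $s_{H+1}$. For $s$ in layer $h$, the dynamics $P(\cdot\mid s,a)$ give a distribution on layer $h+1$.

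The learner does not know $P$. It knows a set $\Theta$ of $N\ge2$ Markov policies. Policies are deterministic unless stated otherwise.

Before episode $t$, the environment fixes a map $\ell_t$ from state–action pairs to $[0,1]$, possibly depending on earlier episodes. The learner plays a policy $\vartheta_t$ and observes its trajectory and the losses along it. Let $\mu^\theta(s)$ be the probability that $\theta$ visits $s$, and put $\ell(\theta):=\sum_{s,a}\mu^\theta(s,a)\ell(s,a)$. The regret is
$$R_T:=\max_{\theta\in\Theta}\ \mathbb E\sum_{t=1}^T\big(\ell_t(\vartheta_t)-\ell_t(\theta)\big).$$

In the stochastic regime, the maps $\ell_t$ are i.i.d. with mean $\ell$. Let $n(\Theta,\varepsilon)$ be the least number of episodes after which some learner, in every such environment, returns a policy of loss at most $\min_{\theta\in\Theta}\ell(\theta)+\varepsilon$ with probability at least $3/4$.

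Our upper bounds play and return only members of $\Theta$. Our lower bounds also hold for learners that play and return arbitrary randomized, history-dependent policies.

### 2.2 Capacity and Dimension

Drawing all transitions in advance expresses any dynamics as a mixture of deterministic dynamics. The sum in (1) is convex in the visit probabilities. Hence the supremum is attained at deterministic dynamics, for randomized policies as well.

For deterministic policies, $\mathfrak C$ is therefore the largest number of pairs that $\Theta$ can visit in one layer under deterministic dynamics. In particular, $\Theta$ uses at most $\mathfrak C$ different actions at any state. Also, $\mathfrak C-1$ is exactly the largest chi-squared capacity of a single layer, since $k$ distinct point masses have capacity $k-1$.

A set of states is *shattered* if there are two action assignments, differing at each of these states, such that every statewise combination of them is realized in $\Theta$. The Natarajan dimension $d$ is the largest size of a shattered set.

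For a piece $\sigma$ of a trajectory, write $\theta\sim\sigma$ if every action in $\sigma$ agrees with $\theta$. Let $v$ be the VC dimension of the family of sets $\{\sigma:\theta\sim\sigma\}$, for $\theta\in\Theta$. Natarajan's lemma (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4) bounds the number of restrictions of $\Theta$ to $k$ states by $k^d\mathfrak C^{2d}$. Thus $2^v\le(vH)^d\mathfrak C^{2d}$, and
$$v\le\log_2N,\qquad v=O\big(d\log(dH\mathfrak C)\big). \tag{2}$$

We use the standard uniform convergence bound (see Boucheron et al., 2005, Section 3). If $(\sigma_j,y_j)_{j\le m}$ are i.i.d. with $y_j\in[0,1]$, then with probability at least $1-\delta$,
$$\sup_\theta\Big|\frac1m\sum_{j}y_j\mathbb I\{\theta\sim\sigma_j\}-\mathbb E\,y_1\mathbb I\{\theta\sim\sigma_1\}\Big|=O\bigg(\sqrt{\frac{v+\log(2/\delta)}m}\bigg). \tag{3}$$
The same bound, with $v=1$, holds uniformly for the visit frequencies of the states in a layer.

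## 3 The Capacity Limits the Variety of Trajectory Segments

### 3.1 The Branching Number

We first define a potential. It counts the branches into which an environment can separate a set of policies, even when other branches occupy up to $\mathfrak C-1$ states in each layer.

Call layer $h\in[H]$ *wide* if $|\mathcal S_h|\ge\mathfrak C$. Call the other layers, including $H+1$, *narrow*. For $V\subseteq\Theta$, let $V_{s,a}:=\{\theta\in V:\theta(s)=a\}$.

If $h$ is narrow, set $\lambda_h(V):=\mathbb I\{V\neq\emptyset\}$. If $h$ is wide, set
$$b_h(V,s):=\sum_a\lambda_{h+1}(V_{s,a}),$$
$$\lambda_h(V):=\max\Big\{\lambda_{h+1}(V),\ \text{the $\mathfrak C$-th largest of }\big(b_h(V,s)\big)_{s\in\mathcal S_h}\Big\}.$$

**Lemma 1.** *Each $\lambda_h$ is monotone under inclusion, and $1\le\lambda_h(V)\le\mathfrak C$ for nonempty $V$.*

**Proof.** Monotonicity and the lower bound follow by backward induction. For the upper bound, it suffices to treat $V=\Theta$ and a wide layer $h$. Let $h'$ be the next narrow layer.

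We build deterministic dynamics and partitions $\mathcal P_h=\{\Theta\},\dots,\mathcal P_{h'}$ of $\Theta$. The invariant is that different cells of $\mathcal P_i$ visit disjoint sets of state–action pairs in layer $i-1$. It implies that $|\mathcal P_i|\le\mathfrak C$, and that each cell can be routed as a whole to any state in layer $i$. Transitions into layers before $h$ are arbitrary.

For $i<h'$, route the cells of $\mathcal P_i$ to distinct states, one cell at a time. Give cell $V$ one of the $\mathfrak C$ states with the largest values of $b_i(V,\cdot)$. One of these is always free.

If $\lambda_i(V)=\lambda_{i+1}(V)$, keep $V$ as a cell. Otherwise, split it according to the action played at its state. The invariant is preserved, and
$$\sum_{V\in\mathcal P_{i+1}}\lambda_{i+1}(V)\ge\sum_{V\in\mathcal P_i}\lambda_i(V).$$
Hence $\lambda_h(\Theta)\le|\mathcal P_{h'}|\le\mathfrak C$. ∎

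### 3.2 The Segment Lemma

Let $D$ be a set of states, called *anchors*, that contains $s_0$ and $s_{H+1}$. A *segment* is a sequence
$$\sigma=(s_h,a_h,\dots,s_{h'-1},a_{h'-1},s_{h'}),\qquad h<h',$$
whose endpoints are anchors and whose other states are not. Every trajectory splits uniquely into segments.

Put $P(\sigma):=\prod_{i=h}^{h'-1}P(s_{i+1}\mid s_i,a_i)$. The trajectory of $\theta$ contains $\sigma$ with probability
$$\mu^\theta(s_h)\,P(\sigma)\,\mathbb I\{\theta\sim\sigma\}. \tag{4}$$
Throughout this section and the next, let
$$\rho:=\frac{\varepsilon}{6H},\qquad \zeta:=\frac{\rho}{4H(H+1)}.$$

**Lemma 2.** *Fix any dynamics and any anchor set $D$. Let $\theta_1,\dots,\theta_n\in\Theta$ be distinct, and let $F_1,\dots,F_n$ be pairwise disjoint sets of segments. Suppose that for every $i$:*

*(a) $\mu^{\theta_i}(s)\le\zeta/\mathfrak C$ for all $s\notin D$;*

*(b) the trajectory of $\theta_i$ contains a segment from $F_i$ with probability at least $\rho$.*

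*Then $n\le|D|\,Q^{O(1)}$.*

The proof finds a large subset of the policies whose actions follow short common lists with high probability.

**Proof.** By the pigeonhole principle, there are a layer $h_0\in\{0,\dots,H\}$ and a set $W$ of at least $n/(H+1)$ of the policies with the following property. Each $\theta_i\in W$ produces a segment of $F_i$ starting in layer $h_0$ with probability at least $\rho/(H+1)=4H\zeta$.

Let $h_1$ be the first narrow layer after $h_0$, and put
$$k:=\big\lceil\sqrt{\log\Gamma}\,\big\rceil\ge2,\qquad\gamma:=\frac{\zeta}{4kH\mathfrak C}.$$

Start with $V_{h_0+1}:=W$. For $h_0<h<h_1$, we construct a nonempty set $V_{h+1}\subseteq V_h$, a number $k_h\ge1$, and lists $A(s)$ of at most $k_h$ actions for $s\in\mathcal S_h$. They will satisfy
$$\sum_{s\in\mathcal S_h\setminus D}\mu^\theta(s)\,\mathbb I\{\theta(s)\notin A(s)\}\le2\zeta\qquad\text{for all }\theta\in V_{h+1}. \tag{5}$$

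Write $V=V_h$ and $\lambda=\lambda_h(V)$. Call $s\in\mathcal S_h$ *ordinary* if $b_h(V,s)\le\lambda$. Fewer than $\mathfrak C$ states are not ordinary. Call an action $a$ *popular* at an ordinary state $s$ if $|V_{s,a}|\ge\gamma|V|$.

*Case 1: some popular pair has $\lambda_{h+1}(V_{s,a})\le\lambda/k$.* Take $V_{h+1}:=V_{s,a}$ and $k_h:=\mathfrak C$. At every state of the layer, list all actions that $\Theta$ uses there. The left side of (5) is then zero.

Suppose now that Case 1 does not apply. Every popular pair has $\lambda_{h+1}(V_{s,a})>\lambda/k$, so every ordinary state has fewer than $k$ popular actions. Let $A(s)$ consist of these actions, and let it be empty at non-ordinary states.

Let $e(\theta)$ be the probability that $\theta$ plays an unpopular action at an ordinary state of layer $h$. Fewer than $\gamma|V|$ policies in $V$ can visit any given unpopular pair. By (1),
$$\sum_{\theta\in V}e(\theta)\le\gamma|V|\sum_{(s,a)\in\mathcal S_h\times\mathcal A}\max_\theta\mu^\theta(s,a)\le\gamma\mathfrak C|V|.$$
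So the set $V^-:=\{\theta\in V:e(\theta)>\zeta\}$ has at most $|V|/(4kH)$ elements. Every policy in $V\setminus V^-$ satisfies (5), because the non-ordinary states contribute at most $\zeta$ by (a).

*Case 2: some ordinary state $s$ has at least two popular actions.* The unpopular actions at $s$ account for at most $\gamma\mathfrak C|V|\le|V|/4$ policies. Some popular action $a$ therefore has $|V_{s,a}|\ge3|V|/(4k)$. Take $V_{h+1}:=V_{s,a}\setminus V^-$ and $k_h:=k$. Another popular action contributes more than $\lambda/k$ to $b_h(V,s)$, so
$$|V_{h+1}|\ge\frac{|V|}{2k},\qquad\lambda_{h+1}(V_{h+1})\le\Big(1-\frac1k\Big)\lambda.$$

*Case 3: every ordinary state has at most one popular action.* Take $V_{h+1}:=V\setminus V^-$ and $k_h:=1$. Then
$$|V_{h+1}|\ge\Big(1-\frac1{4H}\Big)|V|,\qquad\lambda_{h+1}(V_{h+1})\le\lambda.$$

By Lemma 1, Case 1 occurs at most $\log\mathfrak C/\log k$ times and Case 2 at most $k\log\mathfrak C$ times. The final set $U:=V_{h_1}$ thus satisfies
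$$\frac{|W|}{|U|}\prod_hk_h\le2\Big(\frac{\mathfrak C}{\gamma}\Big)^{\log\mathfrak C/\log k}(2k^2)^{k\log\mathfrak C}\le Q^{O(1)}. \tag{6}$$
The last step uses $\log(\mathfrak C/\gamma)=O(\log\Gamma)$, $\log k\ge\frac12\log\log\Gamma$, and $k\log(2k^2)=O(\log\Gamma/\log\log\Gamma)$.

Let $\mathcal T$ be the set of segments that start in layer $h_0$, end no later than layer $h_1$, begin with an action used by $\Theta$, and afterwards use only listed actions. Summing backwards through the layers gives
$$\sum_{\sigma\in\mathcal T}P(\sigma)\le|D|\,\mathfrak C\prod_hk_h.$$

Fix $\theta_i\in U$. Since $h_1$ is narrow, (a) shows that $\theta_i$ visits a non-anchor in layer $h_1$ with probability at most $\zeta$. This probability is zero if $h_1=H+1$. Together with (5), this shows that $\theta_i$ produces a segment that starts in layer $h_0$ and lies outside $\mathcal T$ with probability at most $2H\zeta$. By (4) and the choice of $W$,
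$$\sum_{\sigma\in F_i\cap\mathcal T}P(\sigma)\ge2H\zeta.$$

The sets $F_i$ are disjoint, so $|U|\le|D|\,\mathfrak C\prod_hk_h/(2H\zeta)$. The claim follows from (6) and $n\le(H+1)|W|$. ∎

## 4 Sample Complexity and Regret Bounds

### 4.1 Covering the Segments

Algorithm 1 keeps a set of anchors and a list $\Lambda$ of entries. Each entry contains a policy that can sample a certain set of segments. The algorithm repeatedly plays a policy whose segments are not yet covered, and Lemma 2 bounds how long this can continue. It ignores the losses and never computes a branching number.

> **Algorithm 1: Greedy Segment Cover**
>
> **Input:** thresholds $\alpha,\beta$ and batch size $m$.
>
> **Initialize:** $D=\{s_0,s_{H+1}\}$, an empty list $\Lambda$, and any $\theta\in\Theta$.
>
> 1. Play $\theta$ for $m$ episodes, and let $\hat\mu(s)$ be the visit frequencies.
> 2. If some $s\notin D$ has $\hat\mu(s)\ge2\alpha$, add all such states to $D$ and empty $\Lambda$.
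> 3. For each $z\in D\setminus\{s_{H+1}\}$ with $\hat\mu(z)\ge2\beta$, append an entry $i$ with $\theta_i=\theta$, $z_i=z$ and $\hat\mu_i=\hat\mu(z)$. Let $E_i$ be the set of segments from $z$ that agree with $\theta$ and belong to no earlier entry of $\Lambda$.
> 4. Play $\theta$ for $m$ more episodes. For each new entry $i$, each $\theta'\in\Theta$ and each $z'\in D$, compute the fraction of these episodes containing a segment of $E_i$ that agrees with $\theta'$ and ends at $z'$. Divide it by $\hat\mu_i$ to obtain $\hat K_i^{\theta'}(z')$.
> 5. For each $\theta'$, form the matrix $\hat K^{\theta'}(z,z')=\sum_{i:z_i=z}\hat K^{\theta'}_i(z')$ on $D\times D$. Let $\hat p^{\theta'}$ be row $s_0$ of $(I-\hat K^{\theta'})^{-1}$.
> 6. If $\hat p^{\theta'}(s_{H+1})\ge1-3\rho$ for every $\theta'$, stop. Otherwise, let $\theta$ be a policy violating this inequality and return to Step 1.

The inverse exists because segments always move to later layers, so $\hat K^{\theta'}$ is nilpotent.

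Once the algorithm stops, a *probe* is an episode in which we draw $i\in\Lambda$ uniformly and play $\theta_i$. If the trajectory contains a segment $\sigma\in E_i$, with total observed loss $\ell(\sigma)$, we set
$$\hat\ell(\theta):=|\Lambda|\,\frac{\hat p^\theta(z_i)}{\hat\mu_i}\,\mathbb I\{\theta\sim\sigma\}\,\ell(\sigma)\qquad\text{for all }\theta\in\Theta. \tag{7}$$
Otherwise we set $\hat\ell:=0$.

**Proposition 3.** *For every $\delta\in(0,1]$, the parameters can be chosen so that the following holds with probability at least $1-\delta$. Algorithm 1 stops within $Q^{O(1)}(v+\log(2/\delta))$ episodes, with $|\Lambda|\le Q^{O(1)}$. Moreover, for every loss map $\ell$ and every $\theta\in\Theta$, a probe satisfies*
$$0\le\hat\ell(\theta)\le B,\qquad\big|\mathbb E\,\hat\ell(\theta)-\ell(\theta)\big|\le\varepsilon,$$
*where $B:=|\Lambda|H/\beta\le Q^{O(1)}$.*

**Proof.** Set
$$\alpha:=\frac\zeta{3\mathfrak C},\qquad\bar D:=2+\frac{H\mathfrak C}\alpha,\qquad\beta:=\frac\rho{3\bar D}.$$
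Let $\bar n\le Q^{O(1)}$ be one plus the bound of Lemma 2 for $\bar D$ anchors, and put
$$\xi:=\frac{\rho\beta}{2(H+2)^2\,\bar n\bar D}\le\beta\le\alpha.$$

We abort the algorithm if it has not stopped after $\bar n\bar D$ iterations. Each batch is i.i.d. given the past, and the anchors and the sets $E_i$ are fixed before Step 4. Apply (3) conditionally, with a union bound up to the first failure. For some $m=Q^{O(1)}(v+\log(2/\delta))$, all empirical frequencies in Steps 1 and 4 are within $\xi$ of their means with probability at least $1-\delta$. We work on this event.

*The anchors.* Every added anchor has $\max_\theta\mu^\theta(s)\ge\alpha$. By (1), $|D|\le\bar D$. Call a maximal run of iterations that have the same $D$ after Step 2 an *epoch*. There are fewer than $\bar D$ epochs. Every policy on the current list satisfies $\mu^\theta(s)\le3\alpha=\zeta/\mathfrak C$ outside $D$.

*The estimates.* Call a segment *covered* if it lies in some $E_i$. Let $K_i^\theta(z')\le1$ be the sum of $P(\sigma)$ over the segments in $E_i$ that agree with $\theta$ and end at $z'$. Define $K^\theta$ and $p^\theta$ from these numbers as in Step 5.

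The matrix $K^\theta$ is substochastic. By the Markov property, $p^\theta(z)$ is the probability that $\theta$ reaches $z$ through covered segments only. By (4) and $\hat\mu_i\ge2\beta$,
$$|\hat K_i^\theta(z')-K_i^\theta(z')|\le\xi/\beta.$$

Suppose that the current epoch has lasted at most $\bar n$ iterations. Every row of $\hat K^\theta-K^\theta$ then has $\ell_1$ norm at most $\Delta:=\bar n\bar D\xi/\beta$. Every row of $(I-K^\theta)^{-1}$ has $\ell_1$ norm at most $H+2$. Since
$$\hat p^\theta-p^\theta=\hat p^\theta(\hat K^\theta-K^\theta)(I-K^\theta)^{-1},$$
the error $x:=\|\hat p^\theta-p^\theta\|_1$ satisfies $x\le(H+2+x)(H+2)\Delta$. Hence
$$\|\hat p^\theta-p^\theta\|_1\le2(H+2)^2\Delta=\rho. \tag{8}$$

*Termination.* Suppose that $\theta$ is selected in Step 6 and does not start a new epoch. By (8), its trajectory contains an uncovered segment with probability more than $2\rho$.

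The anchors skipped in Step 3 have total visit probability at most $3\beta\bar D=\rho$ under $\theta$. All its segments from the other anchors become covered. So $\theta$ produces a newly covered segment with probability at least $\rho$. Afterwards $p^\theta(s_{H+1})\ge1-\rho$, and $\theta$ is not selected again in this epoch.

The newly covered sets in an epoch are disjoint. Lemma 2 therefore applies to all policies of the epoch after the first, and no epoch reaches $\bar n+1$ iterations. The algorithm stops without being aborted, with $|\Lambda|\le\bar n\bar D$. By (8), $p^\theta(s_{H+1})\ge1-4\rho$ for all $\theta$.

*The probe.* The bound $\hat\ell(\theta)\le B$ follows from $\hat p^\theta(z)\le2$. For the bias, put
$$L_i^\theta:=\sum_{\sigma\in E_i:\,\theta\sim\sigma}P(\sigma)\ell(\sigma).$$
Then $\sum_ip^\theta(z_i)L_i^\theta$ is the expected loss of $\theta$ before its first uncovered segment. It is within $4H\rho$ of $\ell(\theta)$. On the other hand,
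$$\mathbb E\,\hat\ell(\theta)=\sum_i\hat p^\theta(z_i)\frac{\mu^{\theta_i}(z_i)}{\hat\mu_i}L_i^\theta.$$
For each anchor $z$, we have $\sum_{i:z_i=z}L_i^\theta\le H$. The two sums thus differ by at most
$$H\|\hat p^\theta-p^\theta\|_1+H\|\hat p^\theta\|_1\frac{\xi}{2\beta}\le2H\rho.$$
The total bias is at most $6H\rho=\varepsilon$. ∎

### 4.2 The Stochastic and Adversarial Regimes

**Theorem 4.** *Let $\Theta$ be any set of deterministic policies. In the stochastic regime, there is a learner that plays only members of $\Theta$, uses*
$$Q^{O(1)}\Big(\min\{\log N,\ d\log(2d)\}+\log\frac2\delta\Big)$$
*episodes, and with probability at least $1-\delta$ estimates $\ell(\theta)$ to within $\varepsilon/2$ for all $\theta\in\Theta$ simultaneously. The policy with the smallest estimate is then $\varepsilon$-optimal in $\Theta$.*

**Proof.** Run Algorithm 1, and then average (7) over fresh probes. The estimator is a sum of $|\Lambda|$ terms, one for each possible draw of $i$. Each term has the form $c_i^\theta\,y\,\mathbb I\{\theta\sim\sigma\}$. Here $c_i^\theta\in[0,B]$ is fixed before the probes, and $y\in[0,1]$ does not depend on $\theta$.

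Apply (3) to each term, with accuracy $\varepsilon/(B|\Lambda|)$ and failure probability $\delta/|\Lambda|$. By Proposition 3, all estimates are within $2\varepsilon$ with probability at least $1-2\delta$. Rescale $\varepsilon$ and $\delta$ by constants, and use (2). ∎

The bias bound holds for all loss maps at once, so the same probes work against an adversary.

**Theorem 5.** *For every set of deterministic policies and every $\varepsilon\in(0,1]$, there is a learner that plays only members of $\Theta$ and satisfies, for all dynamics, adversaries and $T$,*
$$R_T\le\varepsilon T+Q^{O(1)}\log N.$$

**Proof.** Let $g:=\varepsilon/H$, and run Algorithm 1 with $\delta=g$. This phase costs at most $Q^{O(1)}\log N$. The failure event costs at most $\varepsilon T$.

In each later episode, with probability $g$, perform a probe and set $\hat\ell_t:=\hat\ell/g$. Otherwise, set $\hat\ell_t:=0$ and play a policy drawn from
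$$w_t(\theta)\propto\exp\Big(-\eta\sum_{s<t}\hat\ell_s(\theta)\Big).$$
The probes cost at most $\varepsilon T$ in expectation. Replacing the losses by their estimates costs at most $2\varepsilon T$.

The estimates lie in $[0,B/g]$. The usual exponential weights inequality gives, for every $\theta$,
$$\sum_t\big(\langle w_t,\hat\ell_t\rangle-\hat\ell_t(\theta)\big)\le\frac{\log N}\eta+\frac{\eta TB^2}{2g^2}.$$
With $\eta=2\varepsilon g^2/B^2$, the total is at most $5\varepsilon T+Q^{O(1)}\log N$. Rescale $\varepsilon$. ∎

## 5 Lower Bounds

### 5.1 A Characterization of Learnability

Both parameters in Theorem 4 are necessary for every policy set. The lower bounds below are standard, and the one in terms of $\mathfrak C$ appears in Jia et al. (2023).

**Corollary 6.** *For every set of deterministic policies and every $\varepsilon\le1/4$,*
$$\max\Big\{\frac{\mathfrak C}2,\frac d{8H}\Big\}-1\ \le\ n(\Theta,\varepsilon)\ \le\ Q^{O(1)}\,d\log(2d).$$
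*Consequently, a family of policy sets has sample complexity $\exp(\operatorname{polylog}(H/\varepsilon))$ if and only if both $\mathfrak C$ and $d$ are at most $\exp(\operatorname{polylog}H)$.*

**Proof.** The upper bound is Theorem 4. In both lower bounds, losses are zero outside one layer.

Take deterministic dynamics under which $\Theta$ visits $\mathfrak C$ pairs in some layer. Give loss zero to a uniformly random one of them, and loss one to all other pairs of the layer. Count the execution of the returned policy as episode $n+1$. A successful learner finds the hidden pair with probability more than $1/2$. Any learner finds it with probability at most $(n+1)/\mathfrak C$.

Next, some layer contains a shattered set of size $d'\ge d/H$. Make the state in that layer uniform on this set. At each such state, give loss zero to a uniformly random one of its two shattering actions, and loss one to all other actions. The returned policy has expected loss at least $(1-n/d')/2$. Success requires expected loss at most $7/16$, so $n\ge d'/8$. ∎

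### 5.2 Sparsely Activated Locks

The remaining lower bounds share a construction, in which policies may be randomized. Fix positive integers $m,r,q_1,q_2$, and put $H:=m+2$ and $q:=q_1q_2$. Assume that
$$q\le N<2^H,\qquad N(H/q)^r\le\tfrac12. \tag{9}$$

The first layer consists of $N^2$ *contexts*. Each context $x$ has $q$ *locks* $(x,y_1,y_2)$, with $0\le y_1<q_1$ and $0\le y_2<q_2$. Lock $j$ consists of the states $(j,i,c)$, with step $i\in[m+1]$ and label $c\in\mathbb Z_{m+1}$. Step $i$ lies in layer $i+1$, and a lock has at most $H^2$ states.

Each policy is *active* in exactly one lock of each context. At that context, it plays the coordinate $y_1$ of its active lock. Letting the policy choose its lock is what allows lower bounds at constant accuracy.

**Lemma 7.** *The active locks can be chosen so that, for every set of at most $H$ locks, fewer than $3H^2$ policies are active in $r$ or more of them.*

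**Proof.** Choose the active locks independently and uniformly, and fix a set of at most $H$ locks. A given policy is active in at least $r$ of them with probability at most $(H/q)^r$. By (9), this happens for at least $3H^2$ policies with probability at most $2^{-3H^2}$. There are at most $(N^2q)^H<2^{3H^2}$ nonempty sets to consider. ∎

We fix such a choice. A *test* for $\theta$ consists of scores $g_\theta(i,a)\in\{0,1\}$ and a threshold. A sequence $(a_1,\dots,a_m)$ passes if $\sum_ig_\theta(i,a_i)$ reaches the threshold.

**Lemma 8.** *Suppose that each policy passes its own test with probability at least $3/4$ when it traverses an active lock. Suppose also that no action sequence passes more than $L$ tests. Then, for $\varepsilon\le1/(4q_2)$,*
$$n(\Theta,\varepsilon)+1\ge\frac N{4Lq_2}.$$

**Proof.** Draw $\theta^*\in\Theta$ uniformly, and draw independent uniform keys $\omega_{j,i}\in\mathbb Z_{m+1}$. These define an MDP as follows.

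- The context $x$ is uniform.
- Action $y_1$ leads to state $(j,1,\omega_{j,1})$, where $j=(x,y_1,y_2)$ and $y_2$ is uniform. Actions outside the range of $y_1$ are treated as $y_1=0$.
- From $(j,i,c)$, action $a$ leads to $\big(j,\,i+1,\,c-\omega_{j,i}+g_{\theta^*}(i,a)+\omega_{j,i+1}\big)$.
- At $(j,m+1,c)$, the loss is zero if $c-\omega_{j,m+1}$, read in $\{0,\dots,m\}$, reaches the threshold of $\theta^*$. Otherwise it is one. All other losses are zero.

The label is thus the running score plus a key. The policy $\theta^*$ passes with probability at least $3/(4q_2)$. Count the execution of the returned policy as episode $n+1$. A successful learner passes in that episode with probability at least $\frac34\cdot\frac1{2q_2}$.

Now consider an ideal process, in which every label is freshly uniform and every final loss is one. In a new lock, the keys make the real labels independent and uniform. The two processes can therefore be coupled to agree until a context repeats or an episode passes the test of $\theta^*$.

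The ideal process is independent of $\theta^*$. With $u:=(n+1)L/N$, these two events have probabilities at most $u^2$ and $u$. Hence $u+u^2\ge3/(8q_2)$, which forces $u\ge1/(4q_2)$. ∎

### 5.3 The Exponent Is Optimal

**Theorem 9.** *Let $C\ge2$, $\varepsilon\le1/4$ and $G:=C/\varepsilon$. Suppose that*
$$r:=\Big\lfloor\frac{\log_2C}{20\log_2\log_2G}\Big\rfloor\ge8.$$
*Then there is a set of deterministic policies with $\mathfrak C\le C$ and $\log_2N\le H\le(\log_2G)^2$ such that*
$$n(\Theta,\varepsilon)+1\ge G^{r/12}.$$

**Proof.** The assumption implies $G\ge C\ge2^{160}$. Let $q_1$ and $q_2$ be the largest powers of two not exceeding $\sqrt C$ and $1/(4\varepsilon)$, respectively. Then $q=2^b$ for an integer $b$, and $G^{1/3}\le q\le G$.

Put $m:=\lfloor rb/2\rfloor-1$ and $N:=2^m$. We have
$$r\le H\le(\log_2G)^2,\qquad H^{5r}\le\sqrt C.$$
In particular, $H\le\sqrt q$, and (9) holds.

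Index the policies by $\{0,1\}^m$. At step $i\le m$ of an active lock, a policy plays its $i$-th bit. At all other lock states, it plays zero. Its test checks that the action sequence equals its index. Lemma 8 applies with $L=1$ and gives
$$n(\Theta,\varepsilon)+1\ge2^{m-b-2}\ge2^{rb/4}\ge G^{r/12}.$$

It remains to bound the capacity. Fix any deterministic dynamics, which may move freely between locks. The *zero path* from a state is the path obtained by playing zero from then on. A policy *opens* a lock when it first plays action one there. It must be active in every lock that it opens.

Fix a policy's first action and its first $t<r$ opened locks. Until it opens another lock, it stays on one of at most $1+tH^2\le rH^2$ zero paths. These start at its state in layer 2, or at the successor under action one of a state in an opened lock. There are therefore at most $rH^3$ possibilities for the next opened lock.

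It follows that the policies opening fewer than $r$ locks visit at most $q_1r(rH^3)^r$ states per layer, with at most two actions at each. By Lemma 7, at most $3H^2q_1(rH^3)^r$ policies open $r$ or more locks. Hence
$$\mathfrak C\le q_1(rH^3)^r(2r+3H^2)\le q_1H^{5r}\le C.\qquad∎$$

Consider policy sets with $\mathfrak C\le C$, and with $H$ and $\log N$ at most polynomial in $G$. When $r\ge8$, Theorems 4 and 9 show that their worst-case sample complexity is
$$G^{\Theta(\log C/\log\log G)}.$$
When $r<8$, Theorem 4 is already polynomial in $G$.

## 6 An Impossibility Result for Randomized Policies

With known dynamics, the capacity bound of Eldowa et al. (2024) applies equally to deterministic and randomized policies. With unknown dynamics, the two cases differ.

**Theorem 10.** *For infinitely many $H$, there is a set of $N\le2^H$ randomized Markov policies such that*
$$\mathfrak C=O(H^7)\qquad\text{and}\qquad n(\Theta,1/4)\ge2^{\Omega(H^{1/3})}.$$
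*The action set satisfies $\log|\mathcal A|=O(H^4)$.*

Each step in an active lock will reveal a little about the policy. A test designed for one policy can accumulate this evidence in a counter. To make the capacity large, however, the dynamics must accumulate evidence about many policies at once. Moving to new locks fails because few policies stay active. Returning to an old lock fails because it has too few states.

**Proof.** Let $r$ be a large integer, and set
$$N=2^{r-1},\quad m=8r^3,\quad q_1=2H,\quad q_2=1,\quad\eta=1/r,\quad u=5H^3.$$
Then (9) holds.

*The policies.* Identify $\Theta$ with the field of size $N$, and $\mathcal A$ with the polynomials of degree less than $u$ over this field. Any $q_1$ of these actions serve for choosing a lock.

Let $\chi_\theta(a)\in\{-1,1\}$ encode a fixed bit of $a(\theta)$. For uniform $a$, any $u$ of these signs are independent and uniform. Put $\chi_\theta(i,a):=b_{\theta,i}\,\chi_\theta(a)$, with signs $b_{\theta,i}$ chosen below.

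At step $i\le m$ of an active lock, $\theta$ plays $a$ with probability $(1+\eta\chi_\theta(i,a))/|\mathcal A|$. At all other lock states, it plays uniformly.

*The sample complexity.* The test of $\theta$ checks that $\sum_i\chi_\theta(i,a_i)\ge\eta m/2$. By Hoeffding's inequality, $\theta$ fails its own test in an active lock with probability at most $e^{-\eta^2m/8}=e^{-r}$.

Draw the signs $b_{\theta,i}$ independently and uniformly. A fixed action sequence passes different tests independently, each with probability at most $e^{-r}\le1/(2N)$. It therefore passes at least $umr$ tests with probability at most $2^{-umr}$. There are $N^{um}<2^{umr}$ sequences, so some choice of signs allows $L=umr$. Lemma 8 now gives the claimed lower bound.

*Reducing the capacity bound.* By Section 2.2, we may fix deterministic dynamics. The first layer contributes at most $q_1$ pairs. For later layers, we sum over the $q_1=2H$ possible first actions and use $\theta(a\mid s)\le2/|\mathcal A|$. It then suffices to show that
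$$\sum_{s\in\mathcal S_h}\max_\theta\mu^\theta(s)=O(H^6) \tag{10}$$
when all policies start from one fixed state of layer 2.

Let $\mathbb P_0$ and $\mathbb E_0$ refer to uniformly random actions. For a list $\kappa$ of state–action pairs, put
$$Z_\theta(\kappa):=\prod_{(s,a)\in\kappa}|\mathcal A|\,\theta(a\mid s).$$

*Erasing loops.* Along a trajectory, maintain a *stack* of state–action pairs, initially empty. After playing $a$ at $s$ and moving to $s'$, append $(s,a)$. If $s'$ lies in the lock of some pair on the stack, erase that pair and all later ones. Otherwise, say that the resulting stack is *created*. The empty stack is created at the start.

The pairs on a stack $\kappa$ lie in distinct locks. Whenever the stack equals $\kappa$, the current state lies in one further lock $j(\kappa)$, namely the lock entered when $\kappa$ was created. So each stack is compatible with at most $H^2$ current states.

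Let $\pi(\kappa)$ be the $\mathbb P_0$-probability that $\kappa$ is created. Let $\pi(\kappa,s)$ be the $\mathbb P_0$-probability of being at $s$ with stack $\kappa$. At most one stack is created per layer, so
$$\sum_\kappa\pi(\kappa)\le H. \tag{11}$$
Call $(\kappa,s)$ *rare* if $\pi(\kappa,s)\le4^{-H}\pi(\kappa)$.

*Exceptional policies.* If $s$ lies in a later layer than the creation of $\kappa$, then $(\kappa,s)$ is reached by erasing some list $\kappa'$. In that case, let $Y_\theta:=Z_\theta(\kappa')$ if $\theta$ is active in fewer than $r$ locks of $\kappa'$, and let $Y_\theta:=0$ otherwise.

Call $\theta$ *exceptional for* $\kappa$ if either of the following holds.

1. It is active in at least $r$ locks among $j(\kappa)$ and the locks of $\kappa$.
2. Some non-rare $(\kappa,s)$ reached by erasure has $\mathbb E_0[Y_\theta\mid(\kappa,s)]>1+1/H$.

By Lemma 7, fewer than $3H^2$ policies satisfy the first condition. We claim that, for each $s$, fewer than $u$ satisfy the second.

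Suppose that a set $U$ of $u$ policies satisfies it, and condition on the creation of $\kappa$. Fix a set $I$ of layers from that time onwards. Let $Y_\theta^I$ be the product of $|\mathcal A|\,\theta(a_h\mid s_h)$ over the first $r$ layers of $I$ in which $\theta$ is active, or over all such layers if there are fewer.

Then $Y_\theta^I-1$ is a sum of the signs $\chi_\theta$ of successive actions, with predictable coefficients. The squared coefficients sum to at most $r\eta^2(1+\eta)^{2r}\le e^2/r\le1$. At each step, the signs for $\theta\in U$ are independent and uniform. The exponential supermartingale inequality gives
$$\mathbb E_0\Big[\exp\Big(\frac1H\sum_{\theta\in U}(Y_\theta^I-1)\Big)\ \Big|\ \kappa\text{ is created}\Big]\le e^{u/(2H^2)}.$$

When $I$ is the set of layers actually erased, $Y_\theta\le Y_\theta^I$. There are at most $2^H$ sets $I$, and $(\kappa,s)$ has conditional probability more than $4^{-H}$. By Jensen's inequality,
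$$e^{u/H^2}\le\mathbb E_0\Big[\exp\Big(\frac1H\sum_{\theta\in U}(Y_\theta-1)\Big)\ \Big|\ (\kappa,s)\Big]\le8^He^{u/(2H^2)}.$$
This forces $u\le2H^3\log8<5H^3$, a contradiction. Each stack therefore has $O(H^5)$ exceptional policies.

*Comparison with uniform actions.* Stop the trajectory of $\theta$ when it reaches a rare pair $(\kappa,s)$, or when it creates a stack for which $\theta$ is exceptional. Let $\pi^\theta(\kappa,s)$ be the probability of arriving at $(\kappa,s)$ without an earlier stop. We show by induction that, for non-rare $(\kappa,s)$ with $s\in\mathcal S_h$,
$$\pi^\theta(\kappa,s)\le(1+1/H)^h\,Z_\theta(\kappa)\,\pi(\kappa,s). \tag{12}$$

This is clear at the start. An arrival by creation has a unique predecessor. Its last action multiplies $\pi^\theta$ and $Z_\theta\pi$ by the same factor, unless the trajectory was stopped.

For an arrival by erasure, the left side is zero if $\theta$ is exceptional for $\kappa$. Otherwise, sum the induction hypothesis over the predecessors at which the trajectory has not been stopped. At each of them, $\theta$ is active in fewer than $r$ of the locks about to be erased. Hence
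$$\pi^\theta(\kappa,s)\le(1+1/H)^{h-1}Z_\theta(\kappa)\,\pi(\kappa,s)\,\mathbb E_0[Y_\theta\mid(\kappa,s)],$$
and (12) follows.

If $\pi^\theta(\kappa,s)>0$, then $\theta$ is active in fewer than $r$ locks of $\kappa$, so $Z_\theta(\kappa)\le e$. Thus every non-rare pair satisfies
$$\pi^\theta(\kappa,s)\le e^2\pi(\kappa,s). \tag{13}$$

*Summing up.* We split the sum in (10) according to three kinds of trajectories.

- Trajectories that are never stopped contribute at most $e^2$, by (13).
- Trajectories through a rare pair have total $\mathbb P_0$-probability at most $H^34^{-H}$, by (11). Every likelihood ratio is at most $2^H$, so they contribute at most one.
- For trajectories stopped at an exceptional stack, bound the maximum over policies by the sum. A pair reached by creation is not rare. By (11) and (13), these trajectories contribute at most $\sum_\kappa e^2\pi(\kappa)\,O(H^5)=O(H^6)$.

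This proves (10) and the theorem. ∎

## 7 Conclusions and Future Directions

For deterministic policies, the single-step capacity and the Natarajan dimension determine which policy sets can be learned in an unknown MDP, up to a quasi-polynomial. No sunflower structure or assumption on the dynamics is needed, and the order of the exponent cannot be improved. For randomized policies, the single-step capacity is not sufficient.

Three questions remain open. The first is to characterize the sets of deterministic policies that can be learned with polynomially many episodes. By Theorem 9, this requires a finer parameter than the capacity. The second is to find the right parameter for randomized policies. Our counterexample uses a large action set, and we have not settled the case of few actions. The third is whether the search in Step 6 of Algorithm 1 can be reduced to a standard policy optimization oracle.
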